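\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{defin}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\BF}{\mathrm{BF}}

\title{Overlapping Beams: Insensitive Allocation and Flow Level Performance for Any Interference Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For hierarchical beam codebooks, Floquet, Combes and Altman showed that proportional fairness is insensitive to the flow size distribution, and they found the flow throughput in closed form. We remove the hierarchy assumption. For any interference graph we construct a rate allocation which is reversible, insensitive and stable in the whole interior of the capacity region. Its normalization constant and flow throughputs are explicit rational functions of the loads. It coincides with proportional fairness on hierarchical codebooks, though not in general, and it holds stochastically no more flows than store-and-forward. On perfect graphs, the throughput of a beam depends only on its own load and those of its neighbours. Our formula is also a lower bound on the throughput of balanced fairness, and it is exact for all beams if and only if the graph is chordal. The same method sharpens the known bounds for balanced fairness under arbitrary linear constraints. For chordal graphs, we give a deterministic scheduler which attains this performance in polynomial time per arrival or departure.
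\end{abstract}

\section{Introduction}\label{sec:intro}

A base station with a large antenna array can serve several users at once, provided that it uses beams which do not interfere. To dimension such a system, one needs the throughput of a typical flow as a function of the load of each beam. The most useful formulas are insensitive: they depend on the flow size distribution only through its mean.

Floquet, Combes and Altman~\cite[Theorem 2]{FCA} obtained such a formula for hierarchical codebooks, where the beams form a tree and each beam interferes only with its ancestors and descendants. They showed that Proportional Fairness (PF) is then reversible and insensitive, and they computed the stationary distribution, its normalization constant and the flow throughput. The assumption is restrictive, since it excludes any partial overlap between beams. For four beams in a row, each overlapping the next, PF is already sensitive.

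Several insensitive allocations are known for general capacity regions. Balanced Fairness (BF) was introduced by Bonald and Prouti\`ere~\cite{BP03}, who also showed that it equals PF on hypercube networks. Its performance has been computed for special structures, such as lines and trees of links~\cite{BPRV,BV} and pools of servers~\cite{BCM}. Massouli\'e~\cite{Mas} defined an insensitive modification of PF on any convex region, whose stationary distribution is explicit up to normalization. The Store-and-Forward (SF) allocation~\cite{BP04} has closed-form performance on any polytope, and Shah, Walton and Zhong~\cite{SWZ} used it to schedule switched networks, including wireless networks with a perfect interference graph. However, SF wastes capacity: a flow which is alone in the system and belongs to $J$ maximal cliques gets at most a fraction $1/J$ of the time. For BF on a general polytope, the explicit guarantees we know of are the SF bound of~\cite{BP04} and its refinement by Bonald~\cite{B06}. Neither recovers the formula of~\cite{FCA}.

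In this article we extend the theorem of~\cite{FCA} to every interference graph, by means of a new allocation which we call the \emph{cycle allocation}. It is reversible and insensitive, it has closed-form performance, it dominates SF, and it reduces to PF on hierarchical codebooks. When the graph is perfect, the mean number of flows in beam $v$ is
\[
\EE(N_v)=\rho_v\sum_{\text{cliques }S\ni v}\frac{\chi(S)}{1-\sum_{u\in S}\rho_u},
\]
where $\rho_u$ is the load of beam $u$ and the $\chi(S)$ are explicit integers. We prove that perfect graphs are the only ones on which an insensitive allocation can have this performance. We then show that BF performs at least as well as the cycle allocation, with equality for all beams exactly on chordal graphs. This sharpens the bounds of~\cite{BP04,B06}, and it solves BF for every codebook whose beams cover intervals of a line. Finally, we give a polynomial-time scheduler for chordal graphs.

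Two limitations remain. For general graphs our formulas, like those of SF, may have exponentially many terms. Also, outside the chordal case we only compute the instantaneous rates by a recursion of exponential cost, as is done for BF.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:cycle} defines the allocation. Section~\ref{sec:perf} contains the main theorem, and Section~\ref{sec:bf} treats balanced fairness. The scheduler is described in Section~\ref{sec:stack}. Section~\ref{sec:num} gives numerical examples and Section~\ref{sec:conc} concludes.

\section{The model}\label{sec:model}

\subsection{Codebooks and interference}

A codebook is a finite set $V$ of beams together with an undirected interference graph $G=(V,E)$. Two beams are adjacent when they cannot be active at the same time. The capacity region $\cC$ is the convex hull of the indicator vectors of the independent sets of $G$. It can be written as
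\begin{equation}\label{eq:region}
\cC=\{\gamma\in\RR_+^V: a\cdot\gamma\le 1,\ a\in\cF\},
\end{equation}
where $\cF\subset[0,1]^V$ consists of the indicator vectors of the maximal cliques, and of the set $\cB$ of facet normals whose support is not a clique. By a theorem of Chv\'atal~\cite{Chv}, $\cB$ is empty if and only if $G$ is perfect. Appendix~\ref{app:graphs} collects the graph notions that we use.

The codebook is \emph{hierarchical} if $V$ is the node set of a rooted tree and two beams are adjacent exactly when one is an ancestor of the other. In that case $\cA(v)$ and $\cD(v)$ denote the ancestors and descendants of $v$, and $\bar\cA(v)$, $\bar\cD(v)$ denote the same sets with $v$ added.

Hierarchical codebooks have chordal graphs. So do codebooks whose beams cover arbitrary intervals of a line and interfere when they overlap. A square grid of beams with nearest-neighbour interference has a bipartite graph. All these graphs are perfect.

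\subsection{Notations used}

Let $\cK$ be the set of nonempty cliques of $G$, and let $e^v$ be the $v$-th unit vector. For $x\in\RR^V$, $S\subset V$ and $n\in\NN^V$, we write
\[
x(S)=\sum_{v\in S}x_v,\qquad x^n=\prod_v x_v^{n_v},\qquad n!=\prod_v n_v!,\qquad |n|=n(V),
\]
with $0^0=1$. The componentwise product of two vectors is $a\circ x$. For formal power series, $f\succeq g$ means that all coefficients of $f-g$ are nonnegative.

\subsection{Elastic traffic}

Flows arrive at the beams as independent Poisson processes of rates $\lambda_v>0$. Their sizes are independent and positive, with mean $1$ and a law which may depend on the beam. Beam $v$ transmits at rate $r_v$ when it is active, and its load is $\rho_v=\lambda_v/r_v$. Loads outside $\cC$ cannot be carried, so we work in the stability region
\[
\cS=\{\rho\in(0,\infty)^V: a\cdot\rho<1,\ a\in\cF\}.
\]
An allocation maps the vector $n$ of flow counts to time fractions $\gamma(n)\in\cC$, with $\gamma_v(n)>0$ if and only if $n_v>0$. The flows of a beam share its time equally. Let $N$ be the stationary vector of flow counts. The flow throughput and the slowdown of beam $v$ are
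\[
\psi_v=\frac{\lambda_v}{\EE(N_v)},\qquad \sigma_v=\frac{r_v}{\psi_v}=\frac{\EE(N_v)}{\rho_v}.
\]

\subsection{Balanced allocations}

An allocation is \emph{balanced} if $\gamma_v(n)=\Phi(n-e^v)/\Phi(n)$, where $\Phi$ is positive on $\NN^V$, zero elsewhere, and $\Phi(0)=1$. We call $c(x)=\sum_n\Phi(n)x^n$ its generating function.

\begin{fact}[{\cite{BP03}, \cite[Theorem 2]{Zac}}]\label{fact:ins}
If an allocation is balanced and $c(\rho)<\infty$, then $\pi(n)=\Phi(n)\rho^n/c(\rho)$ is the stationary distribution for all flow size distributions, and the process is reversible for exponential sizes. Conversely, an insensitive allocation is balanced.
\end{fact}

Differentiating $c$ gives $\sigma_v=\partial_v\ln c(\rho)$. The coefficient of $x^n$ in $(1-a\cdot x)c(x)$ is $\Phi(n)(1-a\cdot\gamma(n))$. Hence the rates defined by $\Phi$ lie in $\cC$ if and only if
\begin{equation}\label{eq:feas}
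(1-a\cdot x)\,c(x)\succeq0,\qquad a\in\cF.
\end{equation}
SF is the balanced allocation with generating function $\prod_{a\in\cF}(1-a\cdot x)^{-1}$. BF is the one which saturates a constraint in every nonempty state:
\begin{equation}\label{eq:bf}
\Phi^{\BF}(n)=\max_{a\in\cF}\sum_{v}a_v\Phi^{\BF}(n-e^v),\qquad n\neq0 .
\end{equation}

PF, which maximizes $\sum_vn_v\ln\gamma_v$ over $\cC$, is not balanced in general. On the path $1,2,3,4$ with $n=(1,1,1,1)$, it gives $\gamma_1(n)\gamma_2(n-e^1)=\frac12\cdot\frac23$ and $\gamma_2(n)\gamma_1(n-e^2)=\frac12\cdot1$. These two products would be equal for a balanced allocation. An extension of~\cite{FCA} to all codebooks must therefore depart from PF.

\section{The cycle allocation}\label{sec:cycle}

\subsection{Allocations defined by weights}

In this subsection, $\cC$ may be any bounded polytope of the form~\eqref{eq:region}, with $\cF\subset\RR_+^V$ finite. We start from the expansion
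\begin{equation}\label{eq:log}
\ell_a(x):=-\ln(1-a\cdot x)=\sum_{m\ne0}\kappa(m)\,a^m x^m,\qquad \kappa(m)=\frac{(|m|-1)!}{m!}.
\end{equation}
The logarithm of the generating function of SF is the sum of the series $\ell_a$. The observation behind our results is that their coefficientwise maximum is enough for feasibility.

\begin{defin}
A function $w$ on $\NN^V\setminus\{0\}$ is an admissible weight if
\[
\max_{a\in\cF}a^m\le w(m)\le\sum_{a\in\cF}a^m\qquad\text{for all }m\neq0.
\]
We then set $L_w(x)=\sum_{m\neq0}\kappa(m)w(m)x^m$ and $c_w=\exp L_w$.
\end{defin}

\begin{prop}\label{prop:w}
Let $w$ be admissible and let $\rho\in\cS$.
\begin{itemize}
\item[(i)] The series $c_w$ is the generating function of a balanced allocation with rates in $\cC$, and $c_w(\rho)<\infty$.
\item[(ii)] Its stationary vector $N^w$ is distributed as $\sum_{m\neq0}mX_m$, where the $X_m$ are independent Poisson variables of means $\kappa(m)w(m)\rho^m$. Its slowdown is
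\begin{equation}\label{eq:series}
\sigma^w_v=\sum_{m\in\NN^V}\frac{|m|!}{m!}\,w(m+e^v)\,\rho^m .
\end{equation}
\item[(iii)] If $w'\ge w$ is admissible, then $N^{w'}$ is distributed as $N^w$ plus an independent nonnegative vector.
\end{itemize}
\end{prop}

\begin{proof}
Since $\cC$ is bounded, $w(e^v)>0$ for every $v$, so all coefficients of $c_w$ are positive. For $a\in\cF$ we have $L_w-\ell_a\succeq0$, and therefore
\[
(1-a\cdot x)c_w(x)=\exp\big(L_w(x)-\ell_a(x)\big)\succeq0 .
\]
This is~\eqref{eq:feas}. Moreover $L_w(\rho)\le\sum_{a\in\cF}\ell_a(\rho)<\infty$, which proves (i).

By Fact~\ref{fact:ins}, for $z\in[0,1]^V$,
\[
\EE(z^{N^w})=\frac{c_w(z\circ\rho)}{c_w(\rho)}=\prod_{m\ne0}\exp\big(\kappa(m)w(m)\rho^m(z^m-1)\big).
\]
This is the generating function of $\sum_m mX_m$. Formula~\eqref{eq:series} is the termwise derivative $\partial_vL_w(\rho)$. Claim (iii) follows from (ii), since sums of independent Poisson variables are Poisson.
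\end{proof}

\subsection{Definition and interpretation}

We now return to an interference graph $G$.

\begin{defin}\label{def:cycle}
The cycle allocation is the allocation of Proposition~\ref{prop:w} with
\[
w(m)=\begin{cases}1&\text{if }\supp m\in\cK,\\ \sum_{a\in\cB}a^m&\text{otherwise.}\end{cases}
\]
\end{defin}

This weight is admissible. If $\supp m$ is a clique, then $\max_{a\in\cF}a^m=1$. Otherwise $a^m=0$ for every clique indicator $a$, so $w(m)=\sum_{a\in\cF}a^m$.

From now on, $\Phi$ and $c$ refer to the cycle allocation. Consider a set of labelled flows, of which $n_v$ belong to beam $v$. A subset with counts $m$ has $(|m|-1)!$ cyclic orders, so the exponential formula gives
\begin{equation}\label{eq:perm}
n!\,\Phi(n)=\sum_{\text{permutations of the flows}}\ \prod_{\text{cycles}}w(\text{counts of the cycle}).
\end{equation}
Thus the variables $X_m$ of Proposition~\ref{prop:w} count cycles, as in the classical Poisson representation of random permutations~\cite{SL}.

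When $G$ is perfect, \eqref{eq:perm} counts the permutations in which the beams of each cycle form a clique. The allocation then has a short description: \emph{the share of time given to a flow is the probability that it is a fixed point of a uniformly chosen permutation of this kind.} Indeed, for a flow of beam $v$ this probability is $(n-e^v)!\,\Phi(n-e^v)/(n!\,\Phi(n))=\gamma_v(n)/n_v$.

For any graph, the identity $\partial_vc=c\,\partial_vL_w$ gives a recursion from which the rates can be computed:
\[
n_v\Phi(n)=\sum_{0\neq m\le n}m_v\,\kappa(m)\,w(m)\,\Phi(n-m).
\]

\subsection{Hierarchical codebooks}

\begin{prop}\label{prop:tree}
On a hierarchical codebook, the cycle allocation is PF.
\end{prop}

\begin{proof}
The graph is perfect, so we count the permutations whose cycles are cliques. Deleting a flow from its cycle preserves this property. Each such permutation is therefore built in exactly one way by inserting the flows one at a time, in a fixed order of nonincreasing depth.

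Consider the insertion of a flow of beam $v$. Among the flows already placed, only those of $\bar\cD(v)$ can share a cycle with it. Their cycles lie entirely in $\bar\cD(v)$, because no ancestor of $v$ has been processed. So the new flow can either form a fixed point or follow any flow already placed in $\bar\cD(v)$. The flows of $v$ can thus be inserted in $n(\bar\cD(v))!/n(\cD(v))!$ ways. Hence
\[
\Phi(n)=\prod_{v\in V}\binom{n(\bar\cD(v))}{n_v},\qquad
\gamma_v(n)=\frac{n_v}{n(\bar\cD(v))}\prod_{u\in\cA(v)}\frac{n(\cD(u))}{n(\bar\cD(u))}\quad(n_v>0).
\]
These are the PF rates computed in~\cite[Section 3]{FCA}.
\end{proof}

\section{Flow level performance under the cycle allocation}\label{sec:perf}

\subsection{Stationary distribution and flow throughput}

For $S\in\cK$, define the integer
\[
\chi(S)=\sum_{T\in\cK:\,T\supset S}(-1)^{|T|-|S|}.
\]
By M\"obius inversion, $\chi$ is the unique function on $\cK$ such that
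\begin{equation}\label{eq:mob}
\sum_{S\in\cK:\,S\supset T}\chi(S)=1,\qquad T\in\cK .
\end{equation}
These are the counting numbers of the cluster variation method of statistical physics~\cite{Kik}. We set
\[
q(x)=\prod_{S\in\cK}\big(1-x(S)\big)^{-\chi(S)},\qquad
\tau_v(x)=\partial_v\ln q(x)=\sum_{S\in\cK:\,v\in S}\frac{\chi(S)}{1-x(S)} .
\]
Our main result is the following.

\begin{theo}\label{th:main}
Consider the cycle allocation on an arbitrary interference graph $G$, and let $\rho\in\cS$.
\begin{itemize}
\item[(i)] For all flow size distributions, the stationary distribution is $\pi(n)=\Phi(n)\rho^n/c(\rho)$, with $\Phi$ given by~\eqref{eq:perm} and
\[
c(\rho)=q(\rho)\prod_{a\in\cB}\frac1{(1-a\cdot\rho)\,q(a\circ\rho)} .
\]
For exponential sizes the process is reversible.
\item[(ii)] We have $\EE(N_v)=\rho_v\sigma_v$ and $\psi_v=r_v/\sigma_v$, where
\begin{equation}\label{eq:sigma}
\sigma_v=\tau_v(\rho)+\sum_{a\in\cB}a_v\left(\frac1{1-a\cdot\rho}-\tau_v(a\circ\rho)\right).
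\end{equation}
\item[(iii)] The stationary vector under SF is distributed as $N$ plus an independent nonnegative vector. Every beam which appears in at least two constraints of $\cF$ has a strictly larger throughput than under SF.
\item[(iv)] If $G$ is perfect, then $c(\rho)=q(\rho)$ and $\sigma_v=\tau_v(\rho)$. Moreover $(N_v)_{v\in U}$ and $(N_v)_{v\in U'}$ are independent whenever $U$ and $U'$ are disjoint and no edge joins them.
\end{itemize}
\end{theo}

\subsection{Proof of Theorem~\ref{th:main}}

{\bf Normalization constant.} By~\eqref{eq:log}, the coefficient of $x^m$ in $\ln q(x)$ is $\kappa(m)$ times the sum of $\chi(S)$ over the cliques $S$ containing $\supp m$. This sum equals $1$ if $\supp m$ is a clique, by~\eqref{eq:mob}, and it is empty otherwise. Hence
\begin{equation}\label{eq:lnq}
\ln q(x)=\sum_{m:\,\supp m\in\cK}\kappa(m)x^m .
\end{equation}
Consequently, $\ell_a(x)-\ln q(a\circ x)$ is the sum of the terms $\kappa(m)a^mx^m$ whose support is not a clique. Definition~\ref{def:cycle} now gives
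\begin{equation}\label{eq:lnc}
\ln c(x)=\ln q(x)+\sum_{a\in\cB}\big(\ell_a(x)-\ln q(a\circ x)\big).
\end{equation}
All these series converge absolutely near $\rho$, since $\rho\in\cS$ and $a\circ\rho\le\rho$. Claim (i) follows from Proposition~\ref{prop:w}(i) and Fact~\ref{fact:ins}.

{\bf Flow throughput.} Differentiating~\eqref{eq:lnc} with respect to $x_v$ gives (ii).

{\bf Comparison with SF.} SF corresponds to the largest admissible weight, $w'(m)=\sum_{a\in\cF}a^m$, so Proposition~\ref{prop:w}(iii) applies. By~\eqref{eq:series}, the slowdown of SF exceeds $\sigma_v$ by at least $w'(e^v)-w(e^v)=\sum_{a\in\cF}a_v-1$. Some maximal clique contains $v$, so this is positive as soon as a second constraint involves $v$.

{\bf Perfect graphs.} Here $\cB$ is empty, which gives the two formulas. In Proposition~\ref{prop:w}(ii), $X_m$ vanishes unless $\supp m$ is a clique. No clique meets both $U$ and $U'$, so the two vectors are functions of disjoint families of independent variables. \qed

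\subsection{Examples}

In each example, $\chi$ is identified by checking~\eqref{eq:mob}.

{\bf Hierarchical codebooks.} Let $d(u)$ be the number of children of $u$. Then $\chi(\bar\cA(u))=1-d(u)$, and $\chi$ vanishes on the other cliques. Indeed, if $t$ is the deepest beam of a clique $T$, the left side of~\eqref{eq:mob} is $\sum_{u\in\bar\cD(t)}(1-d(u))=1$. Thus
\[
c(\rho)=\prod_{v\in V}\frac{1-\rho(\cA(v))}{1-\rho(\bar\cA(v))},\qquad
\sigma_v=\sum_{u\in\bar\cD(v)}\frac{1-d(u)}{1-\rho(\bar\cA(u))} .
\]
Together with Proposition~\ref{prop:tree}, this is Theorem 2 of~\cite{FCA}.

{\bf Chordal graphs.} Let $\cT$ be a clique tree of $G$, with nodes $K$ and edges $KK'$. The nodes which contain a given clique form a nonempty subtree, and a subtree has one more node than it has edges. So $\chi(S)$ is the number of nodes equal to $S$ minus the number of edges with $K\cap K'=S$. This gives
\begin{align}
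c(\rho)&=\frac{\prod_{KK'}\big(1-\rho(K\cap K')\big)}{\prod_{K}\big(1-\rho(K)\big)},\label{eq:chordal}\\
\sigma_v&=\sum_{K\ni v}\frac1{1-\rho(K)}-\sum_{KK':\,v\in K\cap K'}\frac1{1-\rho(K\cap K')} .\label{eq:chordal2}
\end{align}
The product~\eqref{eq:chordal} also arises in a different model: Van Houdt~\cite{VH} found it as the partition function of a saturated chordal CSMA network, expressed in terms of the link throughputs.

{\bf Bipartite graphs.} If $v$ has $\deg(v)$ neighbours, then
\begin{equation}\label{eq:bip}
\sigma_v=\sum_{u:\,uv\in E}\frac1{1-\rho_u-\rho_v}-\frac{\deg(v)-1}{1-\rho_v}.
\end{equation}

In the last two cases, all throughputs are obtained in $O(|V|+|E|)$ arithmetic operations.

\subsection{Local performance and perfect graphs}

PF on a hierarchical codebook has two properties which simplify dimensioning.
\begin{itemize}
\item[(P1)] If the occupied beams form a nonempty clique, no time is wasted: $\sum_v\gamma_v(n)=1$.
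\item[(P2)] At all small enough loads the system is stable, and $\psi_v$ does not depend on the load of any other beam which is not adjacent to $v$.
\end{itemize}
Theorem~\ref{th:main}(iv) is the widest extension which keeps both.

\begin{theo}\label{th:perfect}
A balanced allocation satisfying (P1) and (P2) exists if and only if $G$ is perfect. It is then unique, and it is the cycle allocation.
\end{theo}

\begin{proof}
Let $f$ be the generating function of a balanced allocation. Property (P1) says that $(1-x(S))f(x)=1$ whenever $x$ is supported on a clique $S$. Equivalently, the coefficient of $x^m$ in $\ln f$ is $\kappa(m)$ whenever $\supp m\in\cK$. Property (P2) says that $f$ converges near $0$ and that $\partial_u\partial_v\ln f=0$ for distinct non-adjacent $u,v$. The latter means that all other coefficients of $\ln f$ vanish. By~\eqref{eq:lnq}, the two properties hold if and only if $f=q$.

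If $G$ is perfect, $q$ is the generating function of the cycle allocation. Conversely, suppose that $q$ satisfies~\eqref{eq:feas}. Take $x\ge0$ with $x(S)<1$ for all $S\in\cK$, so that the series $q$ converges at $x$. For $a\in\cF$, \eqref{eq:feas} gives $(1-a\cdot x)q(x)\ge1$, and hence $a\cdot x<1$. So the clique inequalities alone describe $\cC$, and $G$ is perfect.
\end{proof}

\section{Flow level performance under balanced fairness}\label{sec:bf}

\subsection{Performance for general linear constraints}

The next result shows that every admissible weight gives a bound for BF, on all joint factorial moments.

\begin{theo}\label{th:bound}
Let $\cC$ be any bounded polytope of the form~\eqref{eq:region}, with $\cF\subset\RR_+^V$ finite. Let $w$ be admissible and let $\rho\in\cS$. Then for all $k\in\NN^V$,
\[
\EE\prod_{v\in V}\binom{N_v^{\BF}}{k_v}\le\EE\prod_{v\in V}\binom{N_v^{w}}{k_v}.
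\]
In particular,
\begin{equation}\label{eq:newbound}
\sigma_v^{\BF}\le\sum_{m\in\NN^V}\frac{|m|!}{m!}\,\rho^m\max_{a\in\cF}\big(a_v\,a^m\big).
\end{equation}
\end{theo}

If every maximum in~\eqref{eq:newbound} is replaced by a sum, one obtains the SF bound $\sum_a a_v/(1-a\cdot\rho)$ of~\cite{BP04}. If the maximum is kept only for $m=0$, one obtains the bound of~\cite{B06}:
\begin{equation}\label{eq:bonald}
\sigma_v^{\BF}\le\max_{a\in\cF}a_v+\sum_{a\in\cF}a_v\frac{a\cdot\rho}{1-a\cdot\rho}.
\end{equation}
The term $m=e^v$ shows that~\eqref{eq:newbound} is strictly smaller than both whenever $v$ appears in at least two constraints.

\subsection{Proof of Theorem~\ref{th:bound}}

Let $b$ be the generating function of BF, and write $L=L_w$. We split each class into two copies, with variables $x_v$ and $y_v$. We then apply to the split system the argument of~\cite{BP03} that BF has the smallest feasible balance function.

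{\bf A feasible series for the split system.} Define
\[
F(x,y)=b(x)\exp\big(L(x+y)-L(x)\big).
\]
For $a\in\cF$, the series $M_a=L-\ell_a$ has nonnegative coefficients, so $M_a(x+y)-M_a(x)\succeq0$. Since $b$ satisfies~\eqref{eq:feas},
\begin{equation}\label{eq:split}
\big(1-a\cdot(x+y)\big)F(x,y)=(1-a\cdot x)\,b(x)\,\exp\big(M_a(x+y)-M_a(x)\big)\succeq0 .
\end{equation}

{\bf Comparison of coefficients.} Let $D(n,k)$ be the coefficient of $x^ny^k$ in $F(x,y)-b(x+y)$, taken to be $0$ if an index is negative. We have $D(0,0)=0$. For $(n,k)\neq0$, choose $a$ attaining the maximum in~\eqref{eq:bf} at the state $n+k$. The coefficient of $x^{n+k}$ in $(1-a\cdot x)b(x)$ is zero. Hence so is the coefficient of $x^ny^k$ in $(1-a\cdot(x+y))b(x+y)$. Subtracting from~\eqref{eq:split} yields
\[
D(n,k)\ge\sum_va_v\big(D(n-e^v,k)+D(n,k-e^v)\big).
\]
By induction on $|n|+|k|$, we get $D\ge0$, that is,
\begin{equation}\label{eq:key}
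b(x)\,\frac{c_w(x+y)}{c_w(x)}\succeq b(x+y).
\end{equation}

{\bf Moments.} Setting $x=0$ in~\eqref{eq:key} gives $c_w\succeq b$, so $b$ converges on the open set $\cS$. Extracting the coefficient of $y^k$ gives
\begin{equation}\label{eq:deriv}
b\cdot\frac{\partial^kc_w}{c_w}\succeq\partial^kb,\qquad\text{where }\partial^k=\prod_v\partial_v^{k_v}.
\end{equation}
The series $\partial^kc_w/c_w$ is a polynomial in the derivatives of $L$, so it also converges on $\cS$. Evaluating~\eqref{eq:deriv} at $\rho$ and multiplying by $\rho^k/(k!\,b(\rho))$ gives the moment inequality. Finally, \eqref{eq:newbound} is the case $k=e^v$ and $w(m)=\max_aa^m$, by~\eqref{eq:series}. \qed

\subsection{Performance for interference graphs}

For a codebook, Theorem~\ref{th:main} turns the bound into a closed form, and we can say exactly when it is attained.

\begin{theo}\label{th:chordal}
Let $G$ be any interference graph, let $\rho\in\cS$, and let $\sigma_v$ be given by~\eqref{eq:sigma}. Then $\sigma_v^{\BF}\le\sigma_v$ for every beam $v$. Furthermore:
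\begin{itemize}
\item[(i)] If $G$ is chordal, BF is the cycle allocation, and its performance is given by~\eqref{eq:chordal} and~\eqref{eq:chordal2}.
\item[(ii)] If $G$ is not chordal, the inequality is strict for at least one beam.
\item[(iii)] If the shortest hole of $G$ has length $g$, then $\sigma_v^{\BF}=\tau_v(\rho)+O(\rho(V)^{g-1})$ as $\rho\to0$.
\end{itemize}
\end{theo}

\subsection{Proof of Theorem~\ref{th:chordal}}

The inequality is Theorem~\ref{th:bound} with $k=e^v$ and the weight of Definition~\ref{def:cycle}.

{\bf Chordal graphs.} Here $G$ is perfect, so $c=q$. Fix $n\ne0$ with support $U$. The subgraph induced by $U$ has a simplicial vertex $v$. Let $K$ be the clique formed by $v$ and its neighbours in $U$, and set $x_u=0$ for $u\notin U$. By~\eqref{eq:log} and~\eqref{eq:lnq}, $\ln\big((1-x(K))q(x)\big)$ only has monomials whose support is a clique of $U$ not contained in $K$. No such clique contains $v$.

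Hence $(1-x(K))q(x)$ does not depend on $x_v$, and its coefficient at $x^n$ is zero. This means that $\sum_{u\in K}\gamma_u(n)=1$, so any maximal clique containing $K$ is saturated in state $n$. As the allocation is feasible, $\Phi$ satisfies~\eqref{eq:bf}. This proves (i).

{\bf Other graphs.} By~\eqref{eq:deriv}, the series $b\,\partial_v\ln c-\partial_vb$ has nonnegative coefficients. If $\sigma_v^{\BF}=\sigma_v$, it vanishes at the positive vector $\rho$, so it vanishes identically. Equality for all beams would therefore imply $b=c$. We rule this out in two cases.

Suppose first that $\cB$ contains a vector $a$. Its support contains two non-adjacent beams $u\ne v$. Then $\Phi(e^u+e^v)\ge1+a_ua_v>1$, whereas $\Phi^{\BF}(e^u+e^v)=1$.

Suppose next that $\cB$ is empty. Let $n$ be the indicator vector of a hole, of length $h\ge4$, and let $p_j$ be the number of matchings of a path with $j$ vertices. By~\eqref{eq:perm}, $\Phi(n)$ is the number of matchings of the hole, which is $p_{h-1}+2p_{h-2}$. Likewise $\Phi(n-e^v)=p_{h-1}$ for $v$ in the hole. Since $p_{h-1}=p_{h-2}+p_{h-3}<2p_{h-2}$, we get $\gamma_v(n)<1/2$. A clique contains at most two beams of the hole, so no constraint is saturated and~\eqref{eq:bf} fails. This proves (ii).

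{\bf Light traffic.} Set $x_u=0$ outside a set $U$. This turns $q$ into the corresponding series of the subgraph induced by $U$, by~\eqref{eq:lnq}. The same holds for $b$, because~\eqref{eq:bf} for states supported in $U$ only depends on $\cC\cap\RR^U$. If $|U|<g$, the subgraph is chordal, so the two restrictions agree by (i). Thus $\ln b-\ln q$ has no monomial of degree less than $g$, and differentiating gives (iii). \qed

\section{Practical implementation for chordal graphs}\label{sec:stack}

\subsection{The stack scheduler}

Computing the BF rates in state $n$ from~\eqref{eq:bf} requires a table with $\prod_v(n_v+1)$ entries. For pools of servers, Bonald and Comte~\cite{BC} avoided this computation with a sequential scheduler, which matches BF for exponential sizes. For chordal graphs we give a scheduler which matches BF for all sizes. It extends the stack of the preemptive last-come first-served queue~\cite{Kel} to a tree of stacks.

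Fix a clique tree $\cT$. Each node $K$ holds a stack of tokens, and each token bears the name of a beam of $K$. One node $P$ is called the pointer. These data form a \emph{configuration} if the following holds for every node $K\neq P$, where $K^\to$ is the next node on the path from $K$ to $P$:
\begin{equation}\label{eq:conf}
\text{the stack of $K$ is empty, or its top token is not in $K^\to$.}
\end{equation}
To \emph{move} the pointer from $P$ to a neighbour $P'$, take the longest top segment of the stack of $P$ whose tokens all lie in $P\cap P'$. Put this segment, in the same order, on top of the stack of $P'$.

The scheduler starts with empty stacks and follows three rules.
\begin{itemize}
\item {\bf Arrival at $v$.} Move the pointer to a node containing $v$ and push a token $v$ there.
\item {\bf Departure from $v$.} Move the pointer to a node containing $v$ and remove the top token there.
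\item {\bf Activation.} After each event, walk the pointer through all of $\cT$. Activate the beams whose name appears on top of the pointer's stack during the walk. Each active beam is shared equally among its flows until the next event.
\end{itemize}
The scheduler uses neither the loads nor the flow sizes.

\begin{theo}\label{th:stack}
Let $G$ be chordal.
\begin{itemize}
\item[(i)] The stack scheduler is well defined, and the active beams always form a maximal independent set among the occupied beams.
\item[(ii)] With $|n|$ flows present, an event is processed in time $O(|V|(1+|n|))$.
\item[(iii)] For $\rho\in\cS$ and all flow size distributions, the system returns to the empty state in finite mean time, and the flow counts have the same stationary distribution as under BF.
\end{itemize}
\end{theo}

\subsection{Proof of Theorem~\ref{th:stack}}

{\bf States.} After a move from $P$ to $P'$, the stack of $P$ is empty or its top token is not in $P'$. So~\eqref{eq:conf} is preserved. Moving back restores the configuration, since by~\eqref{eq:conf} the former top token of $P'$, if any, is not in $P$. A closed walk in a tree reduces to the empty walk by cancelling such pairs of moves. Hence each class of configurations connected by moves has exactly one member for each position of the pointer. We call these classes \emph{states}, and we write $n(\xi)$ for the vector of token counts of a state $\xi$.

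{\bf Counting states.} Fix the pointer at $P$. Its stack is an arbitrary word over $P$, with generating function $1/(1-x(P))$. By~\eqref{eq:conf}, the stack of $K\ne P$ has generating function
\[
1+\frac{x(K\setminus K^\to)}{1-x(K)}=\frac{1-x(K\cap K^\to)}{1-x(K)}.
\]
The product of these series is~\eqref{eq:chordal}. So there are exactly $\Phi(n)=\Phi^{\BF}(n)$ states with counts $n$.

{\bf Active beams.} If two adjacent nodes both contain $v$, pushing $v$ commutes with the move between them, since it only lengthens the transferred segment. The nodes containing $v$ form a subtree. Pushing $v$ therefore defines a map $s_v$ on states, whichever of these nodes is used, and this map is injective.

For any node $K\ni v$, the image of $s_v$ consists of the states in which $v$ is on top of $K$ when the pointer is at $K$. Hence $v$ is active in $\xi$ if and only if $\xi$ lies in the image of $s_v$. A departure can only occur from an active beam $v$, and it applies $s_v^{-1}$. In particular, the token counts always equal the flow counts.

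Two adjacent beams lie in a common node, so they are never both active. If $v$ is occupied, some stack $K$ holds a token $v$, and it still does after the pointer is moved to $K$ along the shortest path. Its top token then names an active beam, which is $v$ or a neighbour of $v$. This proves (i).

{\bf Complexity.} The tree has at most $|V|$ nodes, so an event needs $O(|V|)$ moves. Each move costs $O(1+|n|)$, given a table of the cliques. This proves (ii).

{\bf Stationary distribution.} For exponential sizes, the only transitions are $\xi\to s_v\xi$ at rate $\lambda_v$ and $s_v\xi\to\xi$ at rate $r_v$. The measure $\rho^{n(\xi)}$ satisfies detailed balance and has total mass $c(\rho)<\infty$. Appendix~\ref{app:ins} shows that, for arbitrary sizes, the mean return time to the empty state is finite and $\xi$ has stationary probability $\rho^{n(\xi)}/c(\rho)$. Summing over the $\Phi^{\BF}(n)$ states with counts $n$ gives (iii). \qed

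\section{Numerical examples}\label{sec:num}

We evaluate the formulas on two codebooks which are not hierarchical. In both, all beams have the same load, and $\theta<1$ is the load of a maximal clique.

{\bf Overlapping beams on a line.} Beams $i\ne j$ interfere when $|i-j|<k$. A beam far from the ends lies in $k$ maximal cliques. By~\eqref{eq:chordal2} and Theorem~\ref{th:chordal}, its slowdown is
\[
\sigma_v^{\BF}=\sigma_v=\frac{k}{1-\theta}-\frac{k-1}{1-\theta+\theta/k}\le\frac1{(1-\theta)^2}.
\]
It stays bounded as the overlap $k$ grows. In contrast, SF gives $k/(1-\theta)$ and~\eqref{eq:bonald} gives $1+k\theta/(1-\theta)$. The gain over the earlier bounds is thus unbounded at every fixed load.

{\bf Square grid.} Each interior beam interferes with its four neighbours. By~\eqref{eq:bip}, its slowdown under the cycle allocation is $4/(1-\theta)-3/(1-\theta/2)$, and this is an upper bound for BF.

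Table~\ref{tab} compares these values with the earlier bounds, which are the same for the grid and for the line with $k=4$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Clique load $\theta$ & $0.2$ & $0.5$ & $0.8$\\
\midrule
Store-and-forward~\cite{BP04} & $5$ & $8$ & $20$\\
Bound~\eqref{eq:bonald} of~\cite{B06} & $2$ & $5$ & $17$\\
Cycle allocation, square grid & $1.67$ & $4$ & $15$\\
Cycle allocation (equal to BF), line with $k=4$ & $1.47$ & $3.2$ & $12.5$\\
\bottomrule
\end{tabular}
\caption{Slowdown $r_v/\psi_v$ of an interior beam.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}

The closed-form, insensitive performance of hierarchical beamforming extends to every interference graph once PF is replaced by the cycle allocation. The resulting formula is local exactly on perfect graphs. It bounds the performance of balanced fairness on all graphs, and equals it exactly on chordal graphs, where a tree of stacks implements it. We leave open whether the cycle allocation can be implemented in polynomial time on all perfect graphs.

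\begin{thebibliography}{99}
\bibitem{BB} F. Baccelli and P. Br\'emaud. \emph{Elements of Queueing Theory}, 2nd ed. Springer, 2003.
\bibitem{BlP} J. R. S. Blair and B. Peyton. An introduction to chordal graphs and clique trees. In \emph{Graph Theory and Sparse Matrix Computation}, Springer, 1993.
\bibitem{B06} T. Bonald. Throughput performance in networks with linear capacity constraints. In \emph{Proc. CISS} (2006), 644--649.
\bibitem{BC} T. Bonald and C. Comte. Balanced fair resource sharing in computer clusters. arXiv:1604.06763.
\bibitem{BCM} T. Bonald, C. Comte and F. Mathieu. Performance of balanced fairness in resource pools: a recursive approach. arXiv:1711.02880.
\bibitem{BP03} T. Bonald and A. Prouti\`ere. Insensitive bandwidth sharing in data networks. \emph{Queueing Systems} 44 (2003), 69--100.
\bibitem{BP04} T. Bonald and A. Prouti\`ere. On performance bounds for balanced fairness. \emph{Performance Evaluation} 55 (2004), 25--50.
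\bibitem{BPRV} T. Bonald, A. Prouti\`ere, J. Roberts and J. Virtamo. Computational aspects of balanced fairness. In \emph{Proc. ITC 18} (2003), 801--810.
\bibitem{BV} T. Bonald and J. Virtamo. Calculating the flow level performance of balanced fairness in tree networks. \emph{Performance Evaluation} 58 (2004), 1--14.
\bibitem{Chv} V. Chv\'atal. On certain polytopes associated with graphs. \emph{J. Combin. Theory Ser. B} 18 (1975), 138--154.
\bibitem{FCA} J. Floquet, R. Combes and Z. Altman. Hierarchical beamforming: resource allocation, fairness and flow level performance. arXiv:1805.06693, 2018.
\bibitem{Gol} M. C. Golumbic. \emph{Algorithmic Graph Theory and Perfect Graphs}. Academic Press, 1980.
\bibitem{Kel} F. P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Kik} R. Kikuchi. A theory of cooperative phenomena. \emph{Phys. Rev.} 81 (1951), 988--1003.
\bibitem{Mas} L. Massouli\'e. Structural properties of proportional fairness: stability and insensitivity. \emph{Ann. Appl. Probab.} 17 (2007), 809--839.
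\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{SWZ} D. Shah, N. S. Walton and Y. Zhong. Optimal queue-size scaling in switched networks. \emph{Ann. Appl. Probab.} 24 (2014), 2207--2245.
\bibitem{SL} L. A. Shepp and S. P. Lloyd. Ordered cycle lengths in a random permutation. \emph{Trans. Amer. Math. Soc.} 121 (1966), 340--357.
\bibitem{VH} B. Van Houdt. Explicit back-off rates for achieving target throughputs in CSMA/CA networks. arXiv:1602.08290.
\bibitem{Zac} S. Zachary. A note on insensitivity in stochastic networks. \emph{J. Appl. Probab.} 44 (2007), 238--248.
\end{thebibliography}

\appendix

\section{Insensitivity of the stack scheduler}\label{app:ins}

Fact~\ref{fact:ins} does not apply directly, since the scheduler remembers more than the flow counts. We adapt the comparison with independent renewal processes used by Zachary~\cite{Zac}, who attributes the idea to Pechinkin.

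{\bf Notation.} A flow of beam $v$ needs a transmission time of law $H_v$ and mean $1/r_v$. The system is described by the state $\xi$ and the residual times of the flows, which are unordered within each beam.

Let $\mu_\xi$ be the law under which the state is $\xi$ and the residual times are independent, those of beam $v$ having density $r_vH_v((t,\infty))$. For $v$ active in $\xi$, let $\mu^+_{\xi,v}$ be the same law, except that one flow of $v$ has a residual time of law $H_v$. Define $\mu^-_{\xi,v}$ likewise, with that residual time equal to $0$. Consider the finite measures
\[
\mu=\sum_\xi\rho^{n(\xi)}\mu_\xi,\qquad
\eta=\sum_\xi\rho^{n(\xi)}\Big(\sum_{v\in V}\lambda_v\mu_\xi+\sum_{v\text{ active in }\xi}r_v\mu^+_{\xi,v}\Big).
\]

{\bf A frozen system.} Modify the system so that $\xi$ never changes, arrivals occur but are discarded, and each completed flow is replaced by a fresh flow of the same beam. Given $\xi$, this is a family of independent Poisson and renewal processes, where the renewal processes of inactive beams are stopped. It is stationary under $\mu_\xi$, and almost surely no two events coincide.

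Arrivals at $v$ have rate $\lambda_v$, and the law is $\mu_\xi$ both before and after them. Completions in an active beam $v$ have total rate $r_v$, with law $\mu^-_{\xi,v}$ before and $\mu^+_{\xi,v}$ after. So, under $\mu$, the unnormalized Palm measure of the frozen system just after an event is $\eta$.

The Palm measure is invariant under the shift to the next event, and the stationary measure is its expected occupation measure up to that event~\cite[Chapter 1]{BB}. Starting from $\eta$, we therefore have:
\begin{itemize}
\item[(a)] The expected occupation measure up to the first event is $\mu$.
\item[(b)] The measure of the system just before the first event is $\sum_\xi\rho^{n(\xi)}\lambda_v\mu_\xi$ on the event that it is an arrival at $v$. It is $\sum_{\xi:\,v\text{ active}}\rho^{n(\xi)}r_v\mu^-_{\xi,v}$ on the event that it is a completion at $v$.
\end{itemize}

{\bf The actual system.} The two systems agree until the first event, so (a) and (b) also hold under the scheduler. Let $\xi'=s_v\xi$, so that $\rho^{n(\xi)}\lambda_v=\rho^{n(\xi')}r_v$. An arrival and a completion at $v$ act respectively as
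\[
\rho^{n(\xi)}\lambda_v\,\mu_\xi\longmapsto\rho^{n(\xi')}r_v\,\mu^+_{\xi',v},\qquad
\rho^{n(\xi')}r_v\,\mu^-_{\xi',v}\longmapsto\rho^{n(\xi)}\lambda_v\,\mu_\xi .
\]
The map $s_v$ is a bijection onto the states in which $v$ is active. Summing over $\xi$ and $v$ thus gives back $\eta$. So $\eta$ is a finite invariant measure for the Markov chain observed just after the events. Simultaneous completions have $\eta$-measure zero. For definiteness, they are processed one at a time, and a finished flow leaves only when its beam is active.

{\bf Recurrence.} By Theorem~\ref{th:stack}(i), the total residual time decreases at rate at least $1$ until the system is empty. From any initial condition, there is a positive probability that no flow arrives before then. The empty system is therefore an accessible atom of the chain. Since the chain has a finite invariant measure, it is recurrent, and $\eta$ is proportional to the expected occupation measure of one excursion from the atom~\cite[Chapter 10]{MT}.

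By (a), the expected occupation measure of an excursion in continuous time is proportional to $\mu$. So the mean return time to the empty state is finite, and the stationary law is $\mu/c(\rho)$. In particular, state $\xi$ has probability $\rho^{n(\xi)}/c(\rho)$. \qed

\section{Definitions for graphs}\label{app:graphs}

The following notions and facts can be found in~\cite{Gol,BlP}.
\begin{itemize}
\item Clique, independent set: a set of pairwise adjacent, respectively pairwise non-adjacent, vertices.
\item Matching: a possibly empty set of pairwise disjoint edges.
\item Hole: an induced cycle of length at least $4$.
\item Chordal graph: a graph with no hole. Its induced subgraphs are chordal.
\item Perfect graph: a graph in which the chromatic number of every induced subgraph equals its largest clique size. Chordal graphs and bipartite graphs are perfect.
\item Simplicial vertex: a vertex whose neighbours form a clique. Every nonempty chordal graph has one.
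\item Clique tree: a tree whose nodes are the maximal cliques, such that the nodes containing any given vertex form a subtree. Adjacent nodes may be disjoint if $G$ is disconnected. Every chordal graph has a clique tree. It has at most $|V|$ nodes, of total size $O(|V|+|E|)$, and it can be computed in linear time.
\end{itemize}

\end{document}
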